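# Optimal Sampling of the Funk–Radon and Cosine Transforms in $L^p$ for $2<p\le\infty$

Claude

*Autonomous unpublished manuscript*

We determine how accurately an even function on the sphere $\mathbb S^d$, $d\ge2$, can be recovered from $M$ values of its Funk–Radon or cosine transform when both the nodes and the method may be chosen freely. Smoothness and error are measured in $L^p$ with $2<p\le\infty$. The nodes are deterministic, and the data are exact or carry Gaussian noise of level at most one. We obtain the order of the minimax error for every smoothness $s>1/p$, and for every $s>0$ in the case of the cosine transform. A logarithmic gap remains only for the Funk–Radon transform at $s=1-1/p$. For instance, $M$ exact great circle means determine an even function in $C^s(\mathbb S^2)$, $s>1$, up to a uniform error of order $M^{-s(s+1)/(2s+4)}$ and no better, whereas $M$ point values give $M^{-s/2}$. The optimal order is attained by a mollifier estimator on subspheres with integer normal vectors. For exact data and $s>1/2$, independent uniform nodes lose a further power of $M$, although they carry positive quadrature rules of nearly optimal degree.

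**Math Subject Classifications.** 44A12, 41A25, 41A46, 65R32, 62G05.

**Keywords and Phrases.** Funk–Radon transform, cosine transform, optimal recovery, minimax risk, mollifier, aliasing.

## 1 Introduction

An even function on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$ is determined by either of the transforms

$$\mathcal Ff(\xi)=\int_{\mathbb S^d\cap\xi^\perp}f(y)\,\mathrm dy,\qquad \mathcal Cf(\xi)=\int_{\mathbb S^d}|\xi\cdot y|\,f(y)\,\mathrm dy,\tag{1.1}$$

where all measures have mass one. These are the Funk–Radon and the cosine transform. In geometric tomography they describe the central sections and the shadows of a convex body [5]. In practice one knows only $M$ values, possibly with noise.

Hielscher and Quellmalz [7], continuing the work of Louis et al. [11], asked for the best reconstruction in terms of the number and alignment of the nodes, the smoothness of $f$ and the noise level. They found the optimal mollifiers for the mean square error among estimators built on exact quadrature. In their result the nodes enter only through a quadrature rule, and the transform enters only through its singular values. Further Sobolev space error bounds for discrete data are given in [15, 1], and $L^p$ risks for spherical deconvolution of densities are studied in [8]. For the planar Radon transform, the optimal $L^2$ rates go back to Natterer [14], see also [17].

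In this paper we optimize over all nodes and all estimators, for the uniform norm and more generally for $L^p$ with $p>2$. Here the known tools leave a polynomial gap. Widths give the lower bound $M^{-s/d}$, which is attained by point values of $f$, cf. [10], while upper bounds derived from $L^2$ lose in the Sobolev embedding. To our knowledge the true order was not known. For exact Funk–Radon data on $\mathbb S^2$, we show that the optimal uniform error on the unit ball of $C^s$ has the order

$$M^{-\frac{s^2}{2s+1}}\quad(0<s<1),\qquad\qquad M^{-\frac s2\cdot\frac{s+1}{s+2}}\quad(s>1).\tag{1.2}$$

Thus no arrangement of great circles is as informative as the same number of point values. The optimal method uses a mollifier even for exact data, with a degree that is smaller than $M^{1/2}$ by a power of $M$.

The alignment of the nodes now affects the exponent. The order (1.2) is attained by great circles with integer normal vectors. For $s>1/2$, random great circles only allow the smaller exponent $\frac s2\cdot\frac{2s+1}{2s+3}$. This is in contrast to recovery from point values, where random nodes lose at most a logarithm [9].

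The upper bound rests on the fact that aliasing artifacts in tomography are displaced in space, which was analyzed by Stefanov [19] and by Monard and Stefanov [13]. For our nodes, which resemble the linogram geometry [4], the artifacts concentrate near great circles and therefore have small $L^1$ norm. The main work is to show that no other node set does better. To this end we construct a function that vanishes at the nodes and whose oscillating part is a divergence along a thin zone. The construction runs over many scales and uses an $L^2$ estimate of the type known from velocity averaging [6].

Section 2 collects facts on the sphere and introduces the nodes. In Section 3 we prove the lower bounds, Theorems 3.3 and 3.4, and the upper bound, Theorem 3.8. They are combined in our main result, Theorem 3.9, which covers all dimensions and includes noise. Section 4 treats spherical designs and random nodes. We do not treat $p\le2$, sharp constants, or Monte Carlo methods whose nodes are drawn after $f$ has been fixed.

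## 2 Approximation on the Sphere

Throughout, $d\ge2$ and all functions on $\mathbb S^d$ are even. The constants in $\lesssim$ and $\asymp$ may depend on $d$, on the function spaces and on fixed auxiliary parameters. They never depend on the nodes, their number or the noise level.

### 2.1 Spherical polynomials and Besov spaces

The facts in this section can be found in [3]. We denote by $\Pi_\lambda$ the even spherical polynomials of degree at most $\lambda$. Fix a smooth function $\eta\colon[0,\infty)\to[0,1]$ with $\eta=1$ on $[0,\frac12]$ and $\eta=0$ on $[1,\infty)$. For $K\ge1$, let $V_K$ multiply the spherical harmonics of degree $n$ by $\eta(n/K)$. These operators are uniformly bounded on every $L^r$. We put $\Delta_1=V_1$ and $\Delta_\lambda=V_\lambda-V_{\lambda/2}$ for $\lambda=2,4,8,\dots$, and define

$$\|f\|_{B^s_{p,1}}=\sum_\lambda\lambda^s\|\Delta_\lambda f\|_p,\qquad\|f\|_{B^s_{p,\infty}}=\sup_\lambda\lambda^s\|\Delta_\lambda f\|_p .$$

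The norms of $W^k_r$ and $C^k$ are defined with the rotation fields $\xi_i\partial_j-\xi_j\partial_i$, which commute with all Fourier multiplication operators. For $P\in\Pi_\lambda$ and $1\le r\le r'\le\infty$, the inequalities of Bernstein, Nikolskii and Jackson state that

$$\|P\|_{W^k_r}\lesssim\lambda^k\|P\|_r,\qquad\|P\|_{r'}\lesssim\lambda^{d/r-d/r'}\|P\|_r,\qquad\|\Delta_\lambda f\|_r\lesssim\lambda^{-k}\|f\|_{W^k_r}.\tag{2.1}$$

Since $\Delta_\lambda\Delta_{\lambda'}=0$ unless $\lambda'/\lambda\in\{\frac12,1,2\}$, an operator $T$ satisfies

$$\|Tf\|_r\lesssim\|f\|_{B^s_{p,\infty}}\sum_\lambda\lambda^{-s}\|T\Delta_\lambda\|_{p\to r}.\tag{2.2}$$

### 2.2 The Funk–Radon and the cosine transform

Both transforms are self-adjoint Fourier multiplication operators. For even $n$, their symbols are

$$\hat{\mathcal F}(n)=c_d(-1)^{n/2}\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac{n+d}2)},\qquad\hat{\mathcal C}(n)=\frac{c_d'\,\hat{\mathcal F}(n)}{(n-1)(n+d)}$$

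with nonzero constants, cf. [18]. From now on, $\mathcal M$ stands for $\mathcal F$ or $\mathcal C$. We put $b=0$ for $\mathcal F$ and $b=2$ for $\mathcal C$, and $\beta=b+\frac{d-1}2$. Then $|\hat{\mathcal M}(n)|\asymp(1+n)^{-\beta}$ for even $n$.

The sign $(-1)^{n/2}$ cancels in $\mathcal A=\mathcal F^{-1}\mathcal M$ and in $\mathcal F\mathcal M$. These operators have classical elliptic symbols of order $-b$ and $1-d-b$. The localization estimates for kernels with smooth coefficients [3, Section 2.6] therefore give, for $1\le r\le\infty$,

$$\|\mathcal A\Delta_\lambda\|_{r\to r}\lesssim\lambda^{-b},\qquad\|(\mathcal F\mathcal M)^{\pm1}\Delta_\lambda\|_{r\to r}\lesssim\lambda^{\mp(d-1+b)}.\tag{2.3}$$

Moreover, $\mathcal F$ is a contraction on $L^r$. Interpolation between $p=2$ and $p=\infty$ yields $\|\mathcal M\Delta_\lambda\|_{p\to\infty}\lesssim\lambda^{1/p-b}$ for $p\ge2$. By (2.2), $\mathcal Mf$ is continuous if $f\in B^s_{p,\infty}$ and $s+b>1/p$.

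### 2.3 Gnomonic coordinates and quadrature

For $u\in\mathbb R^d$, let $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\pi(u)=(1,u)/\langle u\rangle$. In this chart, the great subsphere orthogonal to $y=(y_0,y')$ becomes the hyperplane $H_y=\{u\mid y_0+y'\cdot u=0\}$.

A Schwartz function $g$ on $\mathbb R^d$ defines a smooth function on the sphere by $g^\sharp(\pm\pi(u))=\langle u\rangle^dg(u)$. Its $C^k$ norm is bounded by polynomially weighted suprema of the derivatives of $g$ up to order $k$. The surface measure is a multiple of $\langle u\rangle^{-d-1}\mathrm du$, so

$$\mathcal Fg^\sharp=c\,\mathcal Rg,\qquad\mathcal Rg(y)=\int g(u)\,\delta(y_0+y'\cdot u)\,\mathrm du=\frac1{|y'|}\int_{H_y}g,\tag{2.4}$$

with a constant $c>0$. For $e\in\mathbb R^d$, we have

$$\partial_{y_j}\mathcal Rg=\partial_{y_0}\mathcal R(u_jg),\qquad\mathcal R(\partial_eg)=-(e\cdot y')\,\partial_{y_0}\mathcal Rg.\tag{2.5}$$

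If $g$ is supported in a fixed ball and $y\in\mathbb S^d$, then $\mathcal Rg(y)=0$ unless $|y'|\gtrsim1$. In this case (2.5) with $e=y'$ expresses each derivative of $\mathcal Rg$ of order $k$ as an integral over $H_y$ of derivatives of $g$ of order at most $k$, with bounded coefficients.

For $i=0,\dots,d$, let $\pi_i$ be the chart in which the entry $1$ is placed at position $i$. A partition of unity provides smooth functions $\rho_i\ge0$, supported in $(-2,2)^d$, such that $\int G=\sum_i\int\rho_i\,G\circ\pi_i\,\mathrm du$ for all even $G$.

**Definition 2.1.** For $N\in\mathbb N$, the *gnomonic rule* $Q_N$ has the nodes $\pi_i(\mathbf k/N)$ and the weights $N^{-d}\rho_i(\mathbf k/N)$, where $i=0,\dots,d$ and $\mathbf k\in\mathbb Z^d\cap(-2N,2N)^d$.

There are at most $(d+1)(4N)^d$ nodes, each a normalized integer vector. For smooth $G$, Poisson's summation formula gives

$$Q_NG-\int G=\sum_{i=0}^d\sum_{\mathbf k\ne0}[\rho_i\,G\circ\pi_i]^\wedge(N\mathbf k).\tag{2.6}$$

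Every cap of radius $1/N$ has weight $O(N^{-d})$. Any nonnegative rule $Q$ with this property satisfies the upper Marcinkiewicz–Zygmund inequality [3, Chapter 5]

$$Q(|P|^r)\lesssim(1+\lambda/N)^d\,\|P\|_r^r,\qquad P\in\Pi_\lambda,\ r\in\{1,2\}.\tag{2.7}$$

## 3 Optimal Sampling

### 3.1 The mollifier approach

For the rest of the paper we assume

$$2<p\le\infty,\qquad s>0,\qquad s+b>1/p,\tag{3.1}$$

and we put

$$\theta=1-\tfrac2p,\qquad\gamma=b+(d-1)\big(1-\tfrac1p\big)=\beta+\tfrac{d-1}2\,\theta .$$

Note that $\gamma-1/p=b+d-1-d/p>0$. Let $X$ be a normed space with continuous embeddings $B^s_{p,1}\subset X\subset B^s_{p,\infty}$. Examples are the even functions in the Sobolev space $W^s_p$ or, for $p=\infty$, in $C^s$.

We observe $g_m=\mathcal Mf(\xi_m)+\varepsilon_m$ at the nodes $\Xi=(\xi_1,\dots,\xi_M)$. The $\varepsilon_m$ are independent centered Gaussian variables with standard deviation $\sigma\in[0,1]$.

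Let $\Psi_K$ be the zonal kernel of $\mathcal M^{-1}V_K$ on even functions. Given a rule $Q$ with nodes $\xi_m$ and weights $\omega_m$, the mollifier estimator of [11, 7] is

$$\mathcal E_{Q,K}\,g=\sum_m\omega_m\,g_m\,\Psi_K(\xi_m\cdot\circ).\tag{3.2}$$

Its bias consists of the smoothing error $V_Kf-f$ and the aliasing error $\mathcal Df=\mathcal E_{Q,K}\mathcal Mf-V_Kf$. For every test function $\varphi$,

$$\langle\mathcal Df,\varphi\rangle=\Big(Q-\int\Big)\big(\mathcal Mf\cdot\mathcal M^{-1}V_K\varphi\big).\tag{3.3}$$

**The minimax error.** We define

$$E(\Xi,\sigma)=\inf_{\mathcal E}\sup_{\|f\|_X\le1}\mathbb E\,\|f-\mathcal E(g_1,\dots,g_M)\|_p,\qquad E(M,\sigma)=\inf_\Xi E(\Xi,\sigma),$$

where $\mathcal E$ runs over all estimators, linear or not. The answer involves the exponent

$$\kappa=\begin{cases}\dfrac1d\cdot\dfrac{s+\gamma}{s+\gamma+\theta},&s+b\ge1-\frac1p\quad\text{(smooth case)},\\[2ex]\dfrac s{2s+\gamma-1/p},&s+b<1-\frac1p\quad\text{(rough case)}.\end{cases}\tag{3.4}$$

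The rough case occurs only for $\mathcal M=\mathcal F$. The two formulas agree at the transition, and $\kappa<1/d$ in both cases. For the noise we put

$$K_\sigma=\Big(\frac M{\sigma^2\ell}\Big)^{\frac1{2s+2\beta+d}},\qquad\ell=\begin{cases}1,&p<\infty,\\ \log(M/\sigma^2),&p=\infty,\end{cases}\tag{3.5}$$

with $K_\sigma=\infty$ for $\sigma=0$. We always take $M$ sufficiently large.

### 3.2 Lower Bounds

If $\mathcal Mf$ vanishes at all nodes, then $f$ and $-f$ produce the same data. Hence

$$E(\Xi,\sigma)\gtrsim\|f\|_p\,/\,\|f\|_{B^s_{p,1}}.\tag{3.6}$$

We construct $f$ through its transform, which will be supported in a thin zone. Fix an integer $k_0>s+\gamma$.

**Lemma 3.1.** *Let $x\in\mathbb S^d$, let $K$ be large, and let $g$ be smooth and supported in the zone $|\xi\cdot x|\lesssim1/K$. Put $f=\mathcal M^{-1}g$.*

*i) If $\|g\|_\infty\lesssim1$ and $\mathcal Fg(x)\gtrsim1$, then $\|f\|_p\gtrsim K^{\gamma-1/p}$.*

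*ii) If $\Lambda\ge1$, and if $\|g\|_{C^k}\lesssim B\Lambda^k$ and $\|\mathcal Fg\|_{C^k}\lesssim B'\Lambda^k$ for $k\in\{0,k_0\}$, then*

$$\|f\|_{B^s_{p,1}}\lesssim B^{2/p}(B')^{\theta}K^{-1/p}\Lambda^{s+\gamma}.$$

*The assumption on $g$ always implies the one on $\mathcal Fg$ with $B'=B$.*

*Proof.* i) If $y$ has distance $\vartheta\le\pi/2$ from $x$, then the zone covers a fraction $O(1/(K\vartheta))$ of $\mathbb S^d\cap y^\perp$. So $|\mathcal Fg(y)|\lesssim1/(K\vartheta)$. Consider the forward difference of $\mathcal Fg$ of order $k_0$ along a geodesic starting at $x$, with step size $A/K$. For a large constant $A$, the term at $x$ dominates, and the difference has modulus $\gtrsim1$.

On the other hand, $\mathcal Fg=\mathcal F\mathcal Mf$. By (2.1) and (2.3) we have $\|\Delta_\lambda\mathcal Fg\|_\infty\lesssim\lambda^{1/p-\gamma}\|f\|_p$. By Bernstein's inequality, the difference is bounded by a multiple of

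$$\sum_\lambda\min(1,\lambda/K)^{k_0}\lambda^{1/p-\gamma}\|f\|_p\lesssim K^{1/p-\gamma}\|f\|_p .$$

ii) We have $f=(\mathcal F\mathcal M)^{-1}\mathcal Fg$, and the zone has measure $O(1/K)$. Therefore

$$\|\Delta_\lambda f\|_\infty\lesssim\lambda^{d-1+b}B'\min(1,\Lambda/\lambda)^{k_0},\qquad\|\Delta_\lambda f\|_2\lesssim\lambda^\beta K^{-1/2}B\min(1,\Lambda/\lambda)^{k_0}.$$

Apply $\|\cdot\|_p\le\|\cdot\|_2^{2/p}\|\cdot\|_\infty^\theta$, multiply by $\lambda^s$ and sum. ∎

We now work in the gnomonic chart and write $u=(t,z)\in\mathbb R^{d-1}\times\mathbb R$. For a slope $a\in[0,1]$, put $e(t)=(t,at_1)$. Let $e_1,\dots,e_{d-1}$ be the images of the unit vectors under $e$, and define

$$A_{a,L}h(u)=(2L)^{1-d}\int_{[-L,L]^{d-1}}h(u+e(t))\,\mathrm dt,\qquad\operatorname{div}_aw=\sum_{i=1}^{d-1}\partial_{e_i}w_i .$$

For bounded measurable functions $\mu$ and $q$, we have in the sense of distributions

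$$\mu\,A_{a,L}q-q\,A_{a,L}\mu=\operatorname{div}_aw,\tag{3.7}$$

where

$$w_i(u)=(2L)^{1-d}\int_{[-L,L]^{d-1}}t_i\int_0^1\mu(u-re(t))\,q(u+(1-r)e(t))\,\mathrm dr\,\mathrm dt .$$

Indeed, with $G_t(u)=\mu(u)q(u+e(t))$, the left side of (3.7) is the mean over $t$ of $G_t(u)-G_t(u-e(t))$. Note that $|w_i|\le L\|\mu\|_\infty\|q\|_\infty$.

Fix a smooth probability density supported in the unit ball, and let $\phi_\delta$ be its rescaling to radius $\delta$. Given $\tau>1$, $D\ge2$ and real numbers $1\le K\le N$, we introduce the scales

$$D_j=2^jD,\quad\delta_0=\frac1{8N},\quad\delta_{j+1}=\min\Big(D_j\delta_j,\frac1K\Big),\quad B_j=(D_0\cdots D_j)^\tau,\quad L_j=B_j\delta_j .$$

Let $J$ be the first index with $\delta_J=1/K$, and put $B_{-1}=1$. The next lemma shows that arbitrarily clustered nodes can be avoided on all these scales, provided the slope is well chosen.

**Lemma 3.2.** *For $\tau>1$ there is a constant $D=D(d,\tau)$ with the following property. For every set $U\subset\mathbb R^d$ of at most $N^d$ points, there are $a\in[0,1]$ and $\mathbb Z^d$-periodic functions $\mu_0,\dots,\mu_J$ with values in $[0,1]$ such that*

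$$\phi_{\delta_0}*\mu_0=0\ \text{on }U,\qquad\phi_{\delta_{j+1}}*\mu_{j+1}\le A_{a,L_j}\mu_j\quad(j<J),\qquad\int_{[0,1]^d}\mu_J\ge\tfrac12 .$$

*Proof.* In this proof, the implied constants do not depend on $D$. For every $a\in[0,1]$, define

$$\mu_0^a(u)=\min\big(1,(\delta_0^{-1}\operatorname{dist}(u,U+\mathbb Z^d)-1)_+\big),\qquad\mu_{j+1}^a=\phi_{\delta_{j+1}}*\min_{|h|\le2\delta_{j+1}}(A_{a,L_j}\mu_j^a)(\circ+h).$$

The first two claims hold for every $a$, and $\int\mu_0^a\ge1-N^d(4\delta_0)^d\ge\frac34$.

The function $\mu_j^a$ has Lipschitz constant $O(1/\delta_j)$ in $u$. Minima and averages do not increase uniform distances. So the step from $j$ to $j+1$ increases the Lipschitz constant with respect to $a$ by $O(L_j/\delta_j)=O(B_j)$. Hence

$$\|\mu_j^a-\mu_j^{a'}\|_\infty\lesssim B_{j-1}|a-a'|.\tag{3.8}$$

Averaging preserves the integral over $[0,1]^d$. Thus the mass lost in step $j$, averaged over $a$, is at most

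$$\Theta_j=\int_0^1\int_{[0,1]^d}\sup_{|h|\le2\delta_{j+1}}\big|A_{a,L_j}\mu_j^a(u+h)-A_{a,L_j}\mu_j^a(u)\big|\,\mathrm du\,\mathrm da .$$

It suffices to show that $\sum_j\Theta_j\le\frac14$.

Write $h=e(t')+(0,z')$ with $|t'|\le2\delta_{j+1}$ and $|z'|\le4\delta_{j+1}$. The shift by $e(t')$ changes the average by $O(\delta_{j+1}/L_j)=O(D_j^{1-\tau})$.

For the vertical shift, fix $\nu\in(\frac12,1)$ with $2\nu<\tau$, and put $\epsilon_j=D_j^{(2\nu-\tau)/3}$. Divide $[0,1]$ into intervals $I$ of length $|I|\asymp\epsilon_j/B_{j-1}$. By (3.8), we may replace $\mu_j^a$ for $a\in I$ by a fixed one of these functions, say $\mu$, at the cost $O(\epsilon_j)$.

The fractional Morrey inequality on $[z-\delta,z+\delta]$, integrated over $z$, gives for $1$-periodic functions $F$

$$\int_0^1\sup_{|z'|\le\delta}|F(z+z')-F(z)|^2\,\mathrm dz\lesssim\delta^{2\nu}\sum_{n\in\mathbb Z}|n|^{2\nu}|\hat F(n)|^2 .$$

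The Fourier multiplier of $A_{a,L}$ at $\mathbf k\in\mathbb Z^d$ is bounded by $\min(1,(L|k_1+ak_d|)^{-1})$. For $k_d\ne0$, the integral of the square of this bound over $a\in\mathbb R$ equals $4/(L|k_d|)$. Consequently,

$$\begin{aligned}\frac1{|I|}\int_I\int_{[0,1]^d}\sup_{|z'|\le4\delta_{j+1}}&\big|A_{a,L_j}\mu(t,z+z')-A_{a,L_j}\mu(t,z)\big|^2\,\mathrm du\,\mathrm da\\&\lesssim\frac{\delta_{j+1}^{2\nu}}{L_j|I|}\sum_{\mathbf k}|k_d|^{2\nu-1}|\hat\mu(\mathbf k)|^2\lesssim\frac{\delta_{j+1}^{2\nu}\,\delta_j^{1-2\nu}}{L_j|I|}\lesssim\frac{D_j^{2\nu-\tau}}{\epsilon_j}=\epsilon_j^2 .\end{aligned}$$

Here we used Hölder's inequality with $\|\mu\|_2\le1$ and $\|\partial_z\mu\|_2\lesssim1/\delta_j$. It follows that $\Theta_j\lesssim D_j^{1-\tau}+\epsilon_j$. The sum over $j$ tends to zero as $D\to\infty$. ∎

**Theorem 3.3.** *In the smooth case, $E(\Xi,\sigma)\gtrsim M^{-s\kappa}$ for every choice of $M$ nodes.*

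*Proof.* Put $N=M^{1/d}$ and $K=M^\kappa$, so that $N^{s+\gamma}=K^{s+\gamma+\theta}$. Since $s+\gamma\ge d(1-1/p)>1$, we can choose $\tau\in(1,s+\gamma)$. We apply Lemma 3.2 to the set $U$ of all $u$ for which $\pi(u)$ or $-\pi(u)$ is a node.

For $j<J$ we have $B_j=D_j^\tau(8N\delta_j)^\tau$ and $8N\delta_j\ge2^{j(j-1)/2}$. Therefore

$$\sum_{j<J}B_j\,(N\delta_j)^{-(s+\gamma)}\lesssim1.\tag{3.9}$$

In particular, $\sum_jB_j\lesssim(N/K)^{s+\gamma}\le K$, which gives $\sum_jL_j\lesssim1$.

Let $h_J$ be the restriction of $\mu_J$ to the slab $t\in[0,1]^{d-1}$, $|z-at_1-c|\le1/K$. By averaging over $c\in[0,1]$, we find $c$ with $\int h_J\ge1/K$. For $j=J-1,\dots,0$, we define

$$q_j=\frac{\phi_{\delta_{j+1}}*h_{j+1}}{A_{a,L_j}\mu_j},\qquad h_j=\mu_j\,A_{a,L_j}q_j,$$

with $0/0=0$. By induction, $0\le q_j\le1$ and $0\le h_j\le\mu_j$. By (3.7),

$$h_j=\phi_{\delta_{j+1}}*h_{j+1}+\operatorname{div}_aw_j,\qquad|w_j|\lesssim L_j .$$

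Hence $g=\phi_{\delta_0}*h_0$ satisfies $0\le g\le1$, vanishes on $U$, and has the decomposition

$$g=g_*+\sum_{j<J}\operatorname{div}_av_j,\qquad g_*=\phi_{\delta_0}*\dots*\phi_{\delta_J}*h_J,\quad v_j=\phi_{\delta_0}*\dots*\phi_{\delta_j}*w_j .$$

Putting the derivatives on the last mollifier, we obtain $\|g_*\|_{C^k}\lesssim K^k$ and $\|v_j\|_{C^k}\lesssim B_j\delta_j^{1-k}$.

Since $\sum L_j\lesssim1$ and $\sum\delta_j\lesssim1/K$, all these functions are supported in a slab $S$ given by $|u|\lesssim1$ and $|z-at_1-c|\lesssim1/K$. Moreover, $\int g=\int h_J\ge1/K$. So some hyperplane $H_x$ that is parallel to $S$ and meets $S$ satisfies $\mathcal Rg(x)\gtrsim1$. Under the map $\sharp$, the slab corresponds to a part of the zone $|\xi\cdot x|\lesssim1/K$.

The function $f=\mathcal M^{-1}g^\sharp$ has vanishing data, and Lemma 3.1 gives

$$\|f\|_p\gtrsim K^{\gamma-1/p},\qquad\|\mathcal M^{-1}g_*^\sharp\|_{B^s_{p,1}}\lesssim K^{s+\gamma-1/p}.$$

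For the remaining terms we use that the vectors $e_i$ are parallel to $S$. The area of $H_y\cap S$ is thus $O(\min(1,(K|e_i\cdot y'|)^{-1}))$. The factor $e_i\cdot y'$ in (2.5) cancels this denominator, and the product rule yields

$$\|\mathcal R(\operatorname{div}_av_j)\|_{C^k}\lesssim K^{-1}\|v_j\|_{C^{k+1}}+\|v_j\|_{C^k}\lesssim K^{-1}B_j\delta_j^{-k}.$$

We apply Lemma 3.1 ii) with $\Lambda=1/\delta_j$, $B=B_j$ and $B'=B_j/K$. Together with (3.9), this gives

$$\sum_{j<J}\|\mathcal M^{-1}(\operatorname{div}_av_j)^\sharp\|_{B^s_{p,1}}\lesssim K^{-\theta-1/p}\sum_{j<J}B_j\delta_j^{-(s+\gamma)}\lesssim K^{-\theta-1/p}N^{s+\gamma}=K^{s+\gamma-1/p}.$$

By (3.6), $E(\Xi,\sigma)\gtrsim K^{-s}$. ∎

For rough functions there is a stronger obstruction. It comes from functions that vanish identically on all measured subspheres passing near one point.

**Theorem 3.4.** *In the rough case, $E(\Xi,\sigma)\gtrsim M^{-s\kappa}$ for every choice of $M$ nodes.*

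*Proof.* Here $\mathcal M=\mathcal F$ and $s<1$. Put $K=M^\kappa$ and $\Lambda=M/K\ge K$, so that $\Lambda^s=K^{s+\gamma-1/p}$. By averaging, there is a point $x$ whose zone $|\xi\cdot x|\le1/K$ contains $O(\Lambda)$ nodes. After a rotation, $x=(0,\dots,0,1)$.

From the unit ball of $\mathbb R^d$ we remove the $2c/\Lambda$-neighborhoods of the hyperplanes $H_{\xi_m}$ belonging to these nodes. For a small constant $c$, half of the volume remains. Convolving the indicator function of the remainder with $\phi_{c/\Lambda}$, we obtain a function $h\ge0$ that vanishes on these hyperplanes and satisfies $\int h\gtrsim1$ and $\|h\|_{C^k}\lesssim\Lambda^k$. Define

$$\chi(\zeta)=\eta(K|\zeta_d|/|\zeta|),\quad\zeta\in\mathbb R^d\setminus\{0\},\qquad g(\xi)=\chi(\xi')\,\mathcal Rh(\xi).$$

The function $g$ is smooth and bounded, is supported in the zone, and vanishes at all nodes. On $x^\perp$ it equals $\mathcal Rh$. The hyperplanes $H_\xi$ with $\xi\perp x$ form parallel families, each of which sweeps out the support of $h$. Fubini's theorem thus gives $\mathcal Fg(x)\gtrsim1$. By Lemma 3.1 i), $f=\mathcal F^{-1}g$ satisfies $\|f\|_p\gtrsim K^{\gamma-1/p}$.

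To bound the Besov norm, write $h=\sum h_\lambda$ over $\lambda=K,2K,4K,\dots$, where

$$\hat h_K=\eta(|\zeta|/K)\,\hat h,\qquad\hat h_\lambda=\big(\eta(|\zeta|/\lambda)-\eta(2|\zeta|/\lambda)\big)\hat h\quad(\lambda>K).$$

Put $g_\lambda=\chi(\xi')\mathcal Rh_\lambda$.

For every $l$ we have $|\partial^\alpha h_K|\lesssim K^{|\alpha|}\langle u\rangle^{-l}$. The hyperplane $H_\xi$ has distance $|\xi_0|/|\xi'|$ from the origin. So the derivatives of $\mathcal Rh_K$ of order $k$ are $O(K^k|\xi'|^l)$ for every $l$, while those of $\chi(\xi')$ are $O((K/|\xi'|)^k)$. Hence $\|g_K\|_{C^k}\lesssim K^k$, and Lemma 3.1 ii) gives $\|\mathcal F^{-1}g_K\|_{B^s_{p,1}}\lesssim K^{s+\gamma-1/p}$.

Let $\lambda>K$. By the Fourier slice theorem, $g_\lambda=\mathcal RF_\lambda$ with $\hat F_\lambda=\chi\hat h_\lambda$. By (2.4), $\mathcal F^{-1}g_\lambda$ is a constant multiple of $F_\lambda^\sharp$.

Stretch the first $d-1$ frequency variables by $\lambda$ and the last one by $\lambda/K$. Then the multipliers that take $h$ to $F_\lambda$ form a bounded family in $C_c^\infty$. Since $\lambda/K\ge1$, their kernels $k_\lambda$ satisfy $\int|\partial^\alpha k_\lambda|\langle u\rangle^l\,\mathrm du\lesssim\lambda^{|\alpha|}$. The same holds after multiplication by $\lambda^2/|\zeta|^2$, which allows us to move a Laplacian onto $h$. As $h$ is supported in a fixed ball,

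$$|\partial^\alpha F_\lambda|\lesssim\lambda^{|\alpha|}\min(1,\Lambda/\lambda)^2\langle u\rangle^{-l}.$$

With (2.1) it follows that $\|F_\lambda^\sharp\|_{B^s_{p,1}}\lesssim\lambda^s\min(1,\Lambda/\lambda)^2$. The sum over $\lambda$ is $O(\Lambda^s)$. Altogether $\|f\|_{B^s_{p,1}}\lesssim K^{s+\gamma-1/p}$, and (3.6) completes the proof. ∎

The contribution of the noise follows from a standard argument, once the nodes have been averaged out.

**Lemma 3.5.** *For $0<\sigma\le1$ and every choice of $M$ nodes, $E(\Xi,\sigma)\gtrsim K_\sigma^{-s}$.*

*Proof.* Let $K=AK_\sigma$ with a large constant $A$. Take $n\asymp K^d$ rescaled bump functions $\varphi_j$ with disjoint supports, each living on two antipodal caps of radius $1/K$. Fix an integer $k\ge\beta/2$, and let $\Delta_{\mathbb S}$ be the Laplace–Beltrami operator. For $I\subset\{1,\dots,n\}$, put

$$f_I=K^{-s-2k}\sum_{j\in I}\Delta_{\mathbb S}^k\varphi_j .$$

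Then $\|f_I\|_{B^s_{p,1}}\lesssim1$. Interpolation of $\sum_{j\in I}\varphi_j$ between $L^2$ and $W^{2k}_2$ gives $\|\mathcal Mf_I\|_2^2\lesssim K^{-2s-2\beta-d}|I|$.

For $p=\infty$ we use the $n$ singletons $I$. For $p<\infty$ we use $\mathrm e^{cn}$ sets whose symmetric differences have at least $n/8$ elements, which exist by the Varshamov–Gilbert bound. In both cases the functions $f_I$ have mutual distances $\gtrsim K^{-s}$ in $L^p$.

Apply one random rotation to the whole family. The Kullback–Leibler divergence between the data of $f_I$ and pure noise then has the expectation

$$\frac{M\|\mathcal Mf_I\|_2^2}{2\sigma^2}\lesssim A^{-2s-2\beta-d}\,\ell\,|I|.$$

So for some rotation, the mean divergence is at most a small multiple of the logarithm of the size of the family. Fano's method [20, Theorem 2.5] proves the claim. ∎

### 3.3 Upper Bounds

The gnomonic rule is adapted to (2.6), because the Funk–Radon transform of a point mass is concentrated on a line in frequency space. For $\rho\in C_c^\infty(\mathbb R^d)$, we put $T_\rho f=[\rho\,(\mathcal Ff)\circ\pi]^\wedge$.

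**Lemma 3.6.** *For $f\in\Pi_\lambda$, $\lambda,\Lambda\ge1$ and every $l\ge0$,*

$$|T_\rho f(\zeta)|\lesssim\langle\zeta\rangle^{1-d}\Big(1+\frac{|\zeta|}\lambda\Big)^{-l}\|f\|_\infty,\qquad\int_{\Lambda\le\langle\zeta\rangle\le2\Lambda}|T_\rho f|\,\mathrm d\zeta\lesssim\Lambda\Big(1+\frac\Lambda\lambda\Big)^{-l}\|f\|_1 .$$

*Proof.* By self-adjointness and (2.4), $T_\rho f(\zeta)=\int f(y)\,k(y,\zeta)\,\mathrm dy$. Up to a constant, $k(y,\zeta)$ is the value at $y$ of the transform $\mathcal R$ of $\langle u\rangle\rho(u)\mathrm e^{-2\pi\mathrm i\zeta\cdot u}$. It vanishes unless $|y'|\gtrsim1$. Integration by parts within $H_y$ gives

$$|k(y,\zeta)|\lesssim(1+\operatorname{dist}(\zeta,\mathbb Ry'))^{-d}.$$

The integral of this bound over $y$ is $O(\langle\zeta\rangle^{1-d})$, and its integral over $|\zeta|\le2\Lambda$ is $O(\Lambda)$. This proves the case $l=0$.

Each $\partial_{u_j}$ is a combination of rotation fields with smooth coefficients, and these fields commute with $\mathcal F$. Integration by parts in $u$ and Bernstein's inequality give the general case. ∎

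**Lemma 3.7.** *Let $Q=Q_N$, $\epsilon>0$ and $1\le K\le N^{1-\epsilon}$. Then, for every $l\ge0$,*

$$\|\mathcal D\Delta_\lambda\|_{p\to p}\lesssim K^\gamma\lambda^{-b}\Big(\frac\lambda{N^d}\Big)^{1/p}\min\Big(1,\frac{K\lambda}{N^d}\Big)^\theta\min\Big(1,\frac\lambda N\Big)^l.\tag{3.10}$$

*Proof.* By the Riesz–Thorin theorem, it suffices to prove (3.10) at the endpoints $p=2$ and $p=\infty$. Put $G_1=\mathcal M\Delta_\lambda f$ and $G_2=\mathcal M^{-1}V_K\varphi$. By (3.3), we have to estimate $(Q_N-\int)(G_1G_2)$.

Let $p=2$. We have $\|G_1\|_2\|G_2\|_2\lesssim(K/\lambda)^\beta\|f\|_2\|\varphi\|_2$. For $\lambda\ge N$, the Cauchy–Schwarz inequality and (2.7) give

$$\|\mathcal D\Delta_\lambda\|_{2\to2}\lesssim(K/\lambda)^\beta(\lambda/N)^{d/2},\tag{3.11}$$

which is (3.10). For $\lambda<N$, equation (2.6) and Bernstein's inequality bound the quadrature error by a multiple of $((\lambda+K)/N)^{l'}\|G_1G_2\|_1$ for every integer $l'>d$. Since $K/N\le N^{-\epsilon}\le(\lambda/N)^\epsilon$, a large $l'$ yields (3.10).

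Let $p=\infty$, and normalize $\|f\|_\infty=\|\varphi\|_1=1$. Write $G_1=\mathcal Ff_1$ and $G_2=\mathcal Ff_2$, where

$$f_1=\mathcal A\Delta_\lambda f\in\Pi_\lambda,\qquad f_2=(\mathcal F\mathcal M)^{-1}V_K\varphi\in\Pi_K .$$

By (2.3), $\|f_1\|_\infty\|f_2\|_1\lesssim K^{d-1+b}\lambda^{-b}=:B$. From (2.7) we see that the quadrature error is $O(B)$. This proves (3.10) when $K\lambda\ge N^d$.

For the remaining range we use (2.6). Take $\tilde\rho\in C_c^\infty$ with $\tilde\rho=1$ on $[-2,2]^d$. In the chart $\pi_i$, the Fourier transform of $\rho_i\,(G_1G_2)\circ\pi_i$ equals

$$\int T_{\rho_i}f_1(\zeta-\zeta')\,T_{\tilde\rho}f_2(\zeta')\,\mathrm d\zeta' .$$

Let $|\zeta|\ge N$. By Lemma 3.6, the region $|\zeta'|\le|\zeta|/2$ contributes at most a multiple of

$$BK\,|\zeta|^{1-d}(1+|\zeta|/\lambda)^{-l-2}.$$

The complement contributes $O(B|\zeta|(K/|\zeta|)^{l'})$ for every $l'>1$. Because $K\le|\zeta|^{1-\epsilon}$, this obeys the same bound for large $l'$. Summation over $\zeta=N\mathbf k$, $\mathbf k\ne0$, gives $O(BK\lambda N^{-d}\min(1,\lambda/N)^l)$, as required. ∎

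**Theorem 3.8.** *Let $N$ be the largest integer with $(d+1)(4N)^d\le M$, and let $K=\min(M^\kappa,K_\sigma)$. If $s+b\ne1-1/p$, then*

$$\sup_{\|f\|_{B^s_{p,\infty}}\le1}\mathbb E\,\|f-\mathcal E_{Q_N,K}(\mathcal Mf+\varepsilon)\|_p\lesssim M^{-s\kappa}+K_\sigma^{-s}.$$

*If $s+b=1-1/p$, the same holds with $M^{-s\kappa}\log M$ in place of $M^{-s\kappa}$.*

*Proof.* The smoothing error is $O(K^{-s})$. Since $\kappa<1/d$, Lemma 3.7 applies, and we insert (3.10) into (2.2). The terms of the sum behave as follows.

- For $\lambda\le N$, they grow geometrically.
- For $N\le\lambda\le N^d/K$, they are proportional to $\lambda^{1-1/p-s-b}$.
- For $\lambda\ge N^d/K$, they are proportional to $\lambda^{1/p-s-b}$ and decay geometrically by (3.1).

Outside the critical case, the sum is thus dominated by the term at $\lambda\asymp N$ in the smooth case, and by the term at $\lambda\asymp N^d/K$ in the rough case. These terms are

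$$N^{-s-\gamma}K^{\gamma+\theta}\qquad\text{and}\qquad N^{-ds}K^{s+\gamma-1/p},$$

respectively. By (3.4) and $K\le M^\kappa$, the relevant one is $O(M^{-s\kappa})$. In the critical case there are $O(\log M)$ terms of this size.

The noise term $Z=\mathcal E_{Q_N,K}\,\varepsilon$ is a Gaussian element of $\Pi_K$. By (2.7), its variance at any point $x$ is

$$\sigma^2\sum_m\omega_m^2\,\Psi_K(\xi_m\cdot x)^2\lesssim\sigma^2M^{-1}K^{2\beta+d}\le\ell^{-1}K_\sigma^{-2s}.$$

Hence $\mathbb E\|Z\|_r\lesssim(r/\ell)^{1/2}K_\sigma^{-s}$ uniformly for $2\le r<\infty$. For $p<\infty$ we take $r=p$. For $p=\infty$ we take $r=2+\log K\lesssim\ell$ and use Nikolskii's inequality. ∎

### 3.4 Sharp bounds

Theorems 3.3, 3.4 and 3.8 together with Lemma 3.5 prove the main result.

**Theorem 3.9.** *Let $d\ge2$, let $\mathcal M$ be the Funk–Radon or the cosine transform, and assume (3.1). Let $\kappa$ and $\ell$ be given by (3.4) and (3.5). If $s+b\ne1-1/p$, then for all sufficiently large $M$ and uniformly in $0\le\sigma\le1$,*

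$$E(M,\sigma)\asymp M^{-s\kappa}+\Big(\frac{\sigma^2\ell}M\Big)^{\frac s{2s+2\beta+d}},$$

*where the second term is zero for $\sigma=0$. This order is attained by the estimator (3.2) with the gnomonic rule and $K=\min(M^\kappa,K_\sigma)$. If $s+b=1-1/p$, the lower bound is the same, and the upper bound has an additional factor $\log M$ in the first term.*

For exact data, it does not help to choose each node deterministically in the light of the previous values. Indeed, Theorems 3.3 and 3.4 apply to the nodes that are chosen when all values are zero.

**Application to the uniform norm.** For $p=\infty$ we have $\theta=1$ and $\gamma=b+d-1$.

**Corollary 3.10.** *The optimal uniform error for even functions in the unit ball of $C^s(\mathbb S^d)$, given $M$ exact values, has the order*

$$M^{-\frac{s^2}{2s+d-1}}\ \ (\mathcal F,\ 0<s<1),\qquad M^{-\frac sd\cdot\frac{s+d-1}{s+d}}\ \ (\mathcal F,\ s>1),\qquad M^{-\frac sd\cdot\frac{s+d+1}{s+d+2}}\ \ (\mathcal C,\ s>0).$$

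*For $\mathcal F$ and $s=1$, it is $M^{-1/(d+1)}$ up to a factor $\log M$.*

For $\mathcal F$, $p=\infty$ and a fixed noise level, the noise term in Theorem 3.9 has the exponent $s/(2s+2d-1)$. The sampling term dominates it exactly when $s<\frac12$, in every dimension. Below this threshold, the discreteness of the data limits the accuracy more than the noise does.

**Remark 3.11.** The spherical problem is not equivalent to the planar one, despite (2.4). Let $f\in C^s(\mathbb R^2)$ be supported in the unit disc. Apply filtered backprojection with a smooth window of bandwidth $K$, using $CK$ equispaced directions and offsets spaced by $1/n$, where $n\ge CK$. The angular trapezoidal rule is exact up to exponentially small terms, and the filter has $L^1$ norm $O(K)$. So the uniform error on the disc is $O(K^{-s}+Kn^{-s})$. With $M\asymp Kn$, this gives $M^{-s^2/(2s+1)}$ for every $s$. For $s>1$, that is smaller than the spherical lower bound in (1.2). □

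## 4 Spherical Designs and Random Nodes

In this section the data are exact and $s+b>\frac12$. We determine the exponent that exactness of a positive quadrature rule can guarantee. Put

$$\kappa_0=\frac1d\cdot\frac{s+\beta}{s+\beta+\theta d/2}.$$

We have $\kappa_0<\kappa$. In the smooth case this follows from $\gamma>\beta$ and $\theta\le\theta d/2$. In the rough case, $1/\kappa=2+(d/2-1+\theta d/2)/s$, and the claim follows from $s>\frac12$.

### 4.1 Exact quadrature

**Theorem 4.1.** *Let $s+b>\frac12$, and let $Q$ be a rule with nonnegative weights that is exact of degree $2N$. For $K=N^{d\kappa_0}$, we have*

$$\|f-\mathcal E_{Q,K}\mathcal Mf\|_p\lesssim K^{-s}\|f\|_{B^s_{p,\infty}}.$$

*Proof.* Such a rule gives weight $O(N^{-d})$ to every cap of radius $1/N$ [16]. Hence (3.11) holds for $\lambda>N$, while $\mathcal D\Delta_\lambda=0$ for $\lambda\le N$. Since $s+\beta>d/2$, summation gives $\|\mathcal Df\|_2\lesssim(K/N)^\beta N^{-s}\|f\|_{B^s_{p,\infty}}$. As $\mathcal Df\in\Pi_K$, passing to $L^p$ costs the factor $K^{\theta d/2}$. By the choice of $K$, the result has the same order as the smoothing error. ∎

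In particular, spherical $2N$-designs with $M\asymp N^d$ points, which exist by [2], give the error $O(M^{-s\kappa_0})$.

### 4.2 Random nodes

Particular designs may do better than Theorem 4.1. The next result shows that this cannot follow from the exactness of a nonnegative rule alone.

**Theorem 4.2.** *Let $s+b>\frac12$ and $\epsilon>0$, and let $\Xi$ consist of $M$ independent uniformly distributed nodes. With probability tending to one, $\Xi$ carries a nonnegative rule that is exact of a degree $\gtrsim(M/\log M)^{1/d}$, and*

$$M^{-s\kappa_0-\epsilon}\le E(\Xi,0)\le M^{-s\kappa_0+\epsilon}.$$

*Proof.* With probability tending to one, the covering radius of $\Xi$ is $O((\log M/M)^{1/d})$. Nonnegative weights exist for degrees up to a fixed multiple of the reciprocal of this radius [12]. Theorem 4.1 gives the upper bound.

For the lower bound, put $N=M^{1/d}$, $K=N^{d\kappa_0}$ and $\delta=N^{-1-\epsilon'}$ with a small $\epsilon'>0$. In the gnomonic chart, the nodes have a bounded density. By Poissonization and superposition, we may assume that with probability tending to one they are contained in a stationary Poisson process $U$ of intensity $CM$ on $\mathbb R^d$.

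There is an integer $n_0=n_0(d,\epsilon')$ such that, for every fixed $C'$, with probability tending to one no ball of radius $C'\delta$ centered in $|u|\le2$ contains more than $n_0$ points of $U$. Indeed, the complementary event has probability $O(\delta^{-d}(M\delta^d)^{n_0})$.

Let $\mu$ be the indicator function of $\{\operatorname{dist}(u,U)>\delta\}$, and put $A=A_{0,L}$ with $L=2n_0\delta$. On the above event, $A\mu\ge\frac12$ for $|u|\le2$. Let $q=1/\max(A\mu,\frac12)$, let $w$ be given by (3.7), and put

$$v=\phi_\delta*w-\mathbb E(\phi_\delta*w).$$

The field $v$ is stationary and centered, has range of dependence $O(\delta)$, and satisfies $\|v\|_{C^k}\lesssim\delta^{1-k}$. The subtracted mean is constant. So on the above event,

$$1+\operatorname{div}_0v=\phi_\delta*(\mu Aq)\qquad\text{for }|u|\le\tfrac32 .$$

With $g_*(t,z)=\eta(|t|)\,\eta(K|z|)$, the function $g=g_*(1+\operatorname{div}_0v)$ is therefore bounded and vanishes on $U$. We write

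$$g=g_*+\tilde g,\qquad\tilde g=\sum_{i=1}^{d-1}\big(\partial_i(g_*v_i)-v_i\,\partial_ig_*\big).$$

Let $F$ be $g_*v_i$ or $v_i\partial_ig_*$. A derivative of $\mathcal RF$ of order $k$ at $y$ is an integral over $H_y$ of a centered random function of size $O(\delta^{1-k})$. Split it along a grid of cubes of side $\delta$. This gives $O(\delta^{1-d}\min(1,(K|y_i|)^{-1}))$ terms of size $O(\delta^{d-k})$, which fall into boundedly many classes of independent terms. By Hoeffding's inequality, the derivative is at most a multiple of

$$\delta^{1-k}\,\delta^{(d-1)/2}\min\big(1,(K|y_i|)^{-1/2}\big)\log N,$$

except with a probability that is smaller than every negative power of $N$. A net of polynomial size makes this bound uniform in $y$. With (2.5) we obtain, for $k\le k_0$,

$$\|\mathcal R\tilde g\|_{C^k}\lesssim\delta^{-k}\,\delta^{(d-1)/2}K^{-1/2}\log N,\qquad\|\tilde g\|_{C^k}\lesssim\delta^{-k}.$$

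In particular, $\mathcal Rg(x)\gtrsim1$ for the hyperplane $H_x=\{z=0\}$. By Lemma 3.1, $f=\mathcal M^{-1}g^\sharp$ satisfies $\|f\|_p\gtrsim K^{\gamma-1/p}$ and

$$\|f\|_{B^s_{p,1}}\lesssim K^{s+\gamma-1/p}+K^{-1/p-\theta/2}\,\delta^{-(s+\beta)}\log N\lesssim K^{s+\gamma-1/p}N^{\epsilon'(s+\beta)}\log N,$$

because $N^{s+\beta}=K^{s+\gamma+\theta/2}$. For small $\epsilon'$, the claim follows from (3.6). ∎

For example, consider the uniform recovery of an even function in $C^2(\mathbb S^2)$ from $M$ exact measurements. Point values give the error $M^{-1}$. Optimally placed great circles give $M^{-3/4}$, and random great circles give $M^{-5/7+o(1)}$.
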